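\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\mf}{\mathbf{f}}
\newcommand{\mr}{\mathbf{r}}
\newcommand{\mc}{\mathbf{c}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Memorization with few neurons and small weights\\ via polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2020, Bubeck, Eldan, Lee and Mikulincer proved that a two-layer ReLU network with about $n/d$ neurons and total weight about $\sqrt n$ can approximately memorize $n$ nearly orthogonal points in $\R^d$. Their construction combines boosting, Hermite polynomials and complex weights. We give a short, self-contained proof of the full theorem that uses none of these. The polarization identity expresses the labels \emph{exactly} as the mean of one bounded random neuron, and the network is an average of independent copies of that neuron. The same representation gives a uniform fit, with a number of neurons that is only logarithmic in the accuracy.
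\end{abstract}

\section{Introduction}

Let $\psi(t)=\max(0,t)$, and let $\cF_k$ be the class of two-layer networks with $k$ neurons,
\[
f(x)=\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x+b_\ell),\qquad a_\ell,b_\ell\in\R,\quad w_\ell\in\R^d .
\]
The \emph{total weight} of such a network is $\WW(f)=\sum_\ell|a_\ell|\sqrt{\|w_\ell\|^2+b_\ell^2}$, where $\|\cdot\|$ is the Euclidean norm. Given data $(x_i,y_i)_{i\in[n]}$, write $\my=(y_i)_{i\in[n]}$ and $\mf=(f(x_i))_{i\in[n]}$. We want $\mf$ to be close to $\my$ while both $k$ and $\WW(f)$ stay small.

\paragraph{The theorem.}
Our subject is the main result of Bubeck, Eldan, Lee and Mikulincer \cite{BELM}.

\begin{theorem}[Informal, \cite{BELM}]\label{thm:informal}
Take $n\le\mathrm{poly}(d)$ unit vectors in $\R^d$ with pairwise inner products $\widetilde O(1/\sqrt d)$, and give them arbitrary bounded labels. Then $\widetilde O(n/(d\epsilon))$ neurons, of total weight $\widetilde O(\sqrt n)$, suffice to achieve $\frac1n\sum_i\min\{(f(x_i)-y_i)^2,1\}\le\epsilon$.
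\end{theorem}

Weight of order $\sqrt n$ is necessary in general \cite[Proposition 1]{BELM}. The precise version of the theorem is \cite[Theorem 5]{BELM}, and we prove it, with somewhat better bounds, as Theorem~\ref{thm:main} below.

\paragraph{A construction by sampling.}
The network is drawn in a single round, using the following form of Maurey's argument \cite{Pisier,Barron}.

\begin{lemma}\label{lem:sampling}
Let $\|\my\|^2\le n$, $\epsilon\in(0,1)$ and $B>0$. Suppose that a random neuron $h\in\cF_1$ has $\E h(x_j)=y_j$ for all $j$, and that $\max_j|h(x_j)|\le B$ and $\WW(h)\le\omega$ always hold. Then, for $k=\lceil B^2(1-\epsilon)/\epsilon\rceil$, some $f\in\cF_k$ satisfies $\|\mf-\my\|^2\le\epsilon n$ and $\WW(f)\le(1-\epsilon)\omega$.
\end{lemma}

\begin{proof}
Let $f=\frac{1-\epsilon}{k}(h_1+\dots+h_k)$, where the $h_\ell$ are independent copies of $h$. Every realization obeys the weight bound. Splitting the error into bias and variance gives
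\[
\E\|\mf-\my\|^2\le\epsilon^2n+\frac{(1-\epsilon)^2B^2n}{k}\le\epsilon^2n+\epsilon(1-\epsilon)n=\epsilon n. \qedhere
\]
\end{proof}

\paragraph{Our contribution: an exactly unbiased neuron.}
To find $h$, we write the labels as the mean of a product of $m$ random linear forms. Polarization turns this product into the $m$-th power of a single ReLU, and that power is an average of shifted ReLUs. All three steps are identities.

Two features account for the simplification. First, the argument of \cite{BELM} uses one Gaussian vector and a Hermite polynomial. The useful term is then a derivative, which is isolated by a complex perturbation and converted back to real neurons through a Vandermonde basis and smooth cutoffs. With several independent Gaussian vectors the useful term is a plain product, and random signs isolate it. Second, our formula is homogeneous, so a neuron that happens to be large can be rescaled and need not be discarded. There is thus no truncation error, and no need for boosting or for an index set that shrinks from step to step. The only probabilistic estimate required is a moment bound, which we prove by a short induction.

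\section{Related works}

\paragraph{Memorization with small weights.}
The closest work is \cite{BELM}, and we know of no other proof of its theorem. We keep several of its ideas: setting aside labels with $y_i^2>n\gamma^2$, diagonal dominance of entrywise powers of the Gram matrix, and writing a polynomial as a mixture of ReLUs. Our vector $g_m$ is a decoupled version of their perturbation $v(w)$, and its variance is small for the same reason. Bresler and Nagaraj \cite{BN} average a nearly unbiased random neuron, obtained by Fourier analysis, and then correct the residual repeatedly. They need only separated points, but use $\widetilde O(n)$ neurons. Section~\ref{sec:uniform} borrows their correction scheme.

\paragraph{Polynomial kernels and random features.}
Bubeck, Li and Nagaraj \cite{BLN} fit random data with the polynomial $\sum_iy_i(x_i\cdot x)^p$. For $n\approx d^p$ they obtain a small network with activation $t^p$ by decomposing the associated tensor. We start from a similar polynomial, but sample from a decomposition of it. Products of independent random linear forms are the features of Kar and Karnick \cite{KK} for polynomial kernels. Daniely \cite{Daniely} showed that vector-valued random features can save a factor of $d$ in variance, and deduced memorization with $\widetilde O(n/d)$ neurons in the tangent kernel regime. The same effect is at work here, since our last linear form is computed from the data instead of being drawn independently.

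\paragraph{Classical tools.}
The polarization identity is standard, and inequality \eqref{eq:welch} is Welch's bound \cite{Welch}. Lemma~\ref{lem:moments} is the well-known multilinear Khintchine inequality, an easy case of Gaussian hypercontractivity \cite{Janson}. We include proofs of all three.

\section{The polarized network}\label{sec:network}

Fix $n\ge2$, $\gamma\in(0,1)$ and an integer $m$. As in \cite{BELM}, the hypothesis on the data is
\begin{equation}\label{eq:data}
\|x_i\|=1\ \text{ for all } i,\qquad |x_i\cdot x_j|\le\gamma\ \text{ for } i\ne j,\qquad n\gamma^{m-2}\le\tfrac12 .
\end{equation}
In particular $m\ge3$. Put
\[
\Lambda=(4em)^m(4m\log n)^{m(m-1)/2},
\]
which is polylogarithmic in $n$ for fixed $m$. The random neuron is supplied by the following statement.

\begin{theorem}\label{thm:neuron}
Assume \eqref{eq:data} and $n\gamma^2\ge1$. For every $\mz\in\R^n$ with $\|\mz\|_\infty\le1$ and $\|\mz\|\le1/\gamma$, there is a random neuron $h\in\cF_1$ such that $\E h(x_j)=z_j$ for all $j$, and such that always
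\[
\max_j|h(x_j)|\le\Lambda,\qquad \WW(h)\le\Lambda\sqrt{2d}.
\]
\end{theorem}

We first deduce the main theorem from it. For $A\subset[n]$, let $\my_A$ be $\my$ with the coordinates outside $A$ set to zero.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:data}, and let $\|\my\|^2\le n$ and $\epsilon\in(0,1)$. There are a set $A\subset[n]$ with $|A|\ge n-1/\gamma^2$ and a network $f\in\cF_k$ such that
\[
k=\Big\lceil\frac{1-\epsilon}{\epsilon}\,\Lambda^2n\gamma^2\Big\rceil,\qquad
\|\mf_A-\my_A\|^2\le\epsilon n,\qquad
\WW(f)\le(1-\epsilon)\Lambda\sqrt{2n\gamma^2d}.
\]
If $n\gamma^2\ge1$, one may take $A=\{i:y_i^2\le n\gamma^2\}$.
\end{theorem}

\begin{proof}
If $n\gamma^2<1$, take $A=\emptyset$ and $f=0$. Otherwise let $\rho=\gamma\sqrt n$ and $A=\{i:|y_i|\le\rho\}$. At most $\|\my\|^2/\rho^2\le1/\gamma^2$ indices lie outside $A$. Theorem~\ref{thm:neuron} applies to $\mz=\my_A/\rho$ and gives a neuron $h$. Now use Lemma~\ref{lem:sampling} with the labels $\my_A$, the neuron $\rho h$, and the bounds $B=\rho\Lambda$ and $\omega=\rho\Lambda\sqrt{2d}$.
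\end{proof}

For comparison, \cite[Theorem 5]{BELM} takes $\|\my\|^2=n$ and gives the same error and the same bound on $|A|$, with
\[
k=\Big\lceil C_m\frac{\log(1/\epsilon)}{\epsilon}(\log n)^{m^2+m}\,n\gamma^2\Big\rceil,\qquad
\WW(f)=\widetilde O\Big(\frac{\log(1/\epsilon)}{\epsilon}\sqrt{n\gamma^2d}\Big).
\]
Since $1-\epsilon\le\log(1/\epsilon)$ and $\Lambda^2=O_m((\log n)^{m^2-m})$, Theorem~\ref{thm:main} implies that result for every $\epsilon\in(0,1)$.

To obtain Theorem~\ref{thm:informal} for $n\ge d$, scale the labels into $[-1,1]$ and choose $\gamma=\widetilde O(1/\sqrt d)$ with $\gamma\ge1/\sqrt d$. Then \eqref{eq:data} holds with $m=O(1)$, and $A=[n]$. The case $n<d$ is covered at the end of Section~\ref{sec:uniform}.

The next three subsections prove Theorem~\ref{thm:neuron}.

\subsection{The labels as a product of linear forms}

Let $K_r$ be the $n\times n$ matrix with entries $(x_i\cdot x_j)^r$. For $r\in\{m-1,m\}$, the symmetric matrix $K_r-\mathrm I_n$ has absolute row sums at most $n\gamma^r\le\frac12$. Its operator norm is therefore at most $\frac12$ on both $\ell_\infty$ and $\ell_2$. Hence $K_{m-1}\preceq\frac32\mathrm I_n$, the matrix $K_m$ is invertible, and $\mc=K_m^{-1}\mz$ satisfies
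\[
\|\mc\|_\infty\le2,\qquad\|\mc\|\le2/\gamma.
\]
Draw independent vectors $g_1,\dots,g_{m-1}\sim\mathcal N(0,\mathrm I_d)$, and define one more vector $g_m$ by
\[
\xi_i=\prod_{\ell=1}^{m-1}(g_\ell\cdot x_i),\qquad g_m=\sum_{i=1}^nc_i\,\xi_i\,x_i .
\]
By independence, $\E[\xi_i\xi_j]=(x_i\cdot x_j)^{m-1}$. Thus, for every $j$,
\begin{equation}\label{eq:product}
\E\prod_{\ell=1}^m(g_\ell\cdot x_j)=\sum_{i=1}^nc_i\,\E[\xi_i\xi_j]\,(x_i\cdot x_j)=(K_m\mc)_j=z_j .
\end{equation}

We also need two second moments of $g_m$. Since $K_{m-1}\preceq\frac32\mathrm I_n$, every $\theta\in\R^d$ satisfies $\E(g_m\cdot\theta)^2\le\frac32\sum_ic_i^2(x_i\cdot\theta)^2$. Taking $\theta=x_j$, and then summing over $\theta$ in an orthonormal basis, we get
\begin{equation}\label{eq:second}
\E(g_m\cdot x_j)^2\le\tfrac32\big(c_j^2+\gamma^2\|\mc\|^2\big)\le12,\qquad
\E\|g_m\|^2\le\tfrac32\|\mc\|^2\le\frac6{\gamma^2}\le12d .
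\end{equation}
The last inequality holds because the Gram matrix $K_1$ has rank at most $d$ and $n\gamma^2\ge1$, so that
\begin{equation}\label{eq:welch}
n^2=(\operatorname{tr}K_1)^2\le d\operatorname{tr}(K_1^2)\le d(n+n^2\gamma^2)\le2dn^2\gamma^2 .
\end{equation}

\subsection{From a product to a single neuron}

\begin{lemma}\label{lem:polar}
Let $\sigma$ be uniform in $\{-1,1\}^m$, and let $b$ have density $(m-1)b^{m-2}$ on $[0,1]$. For all $t\in\R^m$ and all $s\le1$,
\[
t_1\cdots t_m=\frac2{m!}\,\E\big[\sigma_1\cdots\sigma_m\,\psi(\sigma\cdot t)^m\big],\qquad
\psi(s)^m=m\,\E\,\psi(s-b).
\]
\end{lemma}

\begin{proof}
Expand $(\sigma\cdot t)^m$, multiply by $\sigma_1\cdots\sigma_m$ and average. A term survives only if it contains each index an odd number of times, hence exactly once. So $\E[\sigma_1\cdots\sigma_m(\sigma\cdot t)^m]=m!\,t_1\cdots t_m$. The quantity being averaged is unchanged by $\sigma\mapsto-\sigma$, so the signs with $\sigma\cdot t>0$ contribute exactly half of the mean. This is the first identity. In the second, both sides vanish for $s\le0$, and for $0<s\le1$ the right side is $m(m-1)\int_0^sb^{m-2}(s-b)\,db=s^m$.
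\end{proof}

Draw $\sigma$ and $b$ independently of each other and of the $g_\ell$, and set
\[
u=\sum_{\ell=1}^m\sigma_\ell\,g_\ell,\qquad
M=\max\Big\{|u\cdot x_1|,\dots,|u\cdot x_n|,\frac{\|u\|}{\sqrt d}\Big\},\qquad w=\frac uM,
\]
with $w=0$ if $M=0$. By construction $|w\cdot x_j|\le1$ and $\|w\|^2\le d$. Apply Lemma~\ref{lem:polar} inside \eqref{eq:product}, with $t_\ell=g_\ell\cdot x_j$ and then with $s=w\cdot x_j$:
\[
z_j=\frac2{m!}\,\E\big[\sigma_1\cdots\sigma_m\,\psi(u\cdot x_j)^m\big]
=\frac2{(m-1)!}\,\E\big[M^m\,\sigma_1\cdots\sigma_m\,\psi(w\cdot x_j-b)\big].
\]
All these variables are integrable, being bounded by polynomials in Gaussian vectors. Let $Z=\E M^m$, which is positive since $\E\|u\|^2=\sum_\ell\E\|g_\ell\|^2>0$. Reweight the underlying probability measure by the density $M^m/Z$. Under the new measure, the neuron
\[
h(x)=\frac{2Z}{(m-1)!}\,\sigma_1\cdots\sigma_m\,\psi(w\cdot x-b)
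\]
has mean $z_j$ at $x_j$. Since $m\ge3$ and $b\in[0,1]$, it always satisfies $|h(x_j)|\le Z$ and $\WW(h)\le Z\sqrt{d+1}\le Z\sqrt{2d}$. It remains to check that $Z\le\Lambda$.

\subsection{Bounding the normalization}

Here expectations refer to the original measure, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$.

\begin{lemma}\label{lem:moments}
Let $X$ be a multilinear function of $r$ independent standard Gaussian vectors, with values in a Euclidean space. Then $\|X\|_{L^p}\le p^{r/2}\|X\|_{L^2}$ for every even $p\ge2$.
\end{lemma}

\begin{proof}
For $r=0$, $X$ is constant. For $r\ge1$, each coordinate has the form $X_i=g\cdot Y_i$, where $g$ is the last Gaussian vector and $Y_i$ is multilinear in the others. Given $Y_i$, the law of $X_i$ is $\mathcal N(0,\|Y_i\|^2)$. Hence $\|X_i\|_{L^2}=\|Y_i\|_{L^2}$ and, as $(p-1)!!\le p^{p/2}$, also $\|X_i\|_{L^p}\le\sqrt p\,\|Y_i\|_{L^p}$. The triangle inequality in $L^{p/2}$ and induction on $r$ give
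\[
\|X\|_{L^p}^2\le\sum_i\|X_i\|_{L^p}^2\le p\sum_i\|Y_i\|_{L^p}^2\le p^r\sum_i\|Y_i\|_{L^2}^2=p^r\|X\|_{L^2}^2. \qedhere
\]
\end{proof}

Each of $g_\ell\cdot x_j$ and $g_\ell/\sqrt d$ is linear in one Gaussian vector if $\ell<m$, and multilinear in $m-1$ of them if $\ell=m$. Its $L^2$ norm is $1$ in the first case and, by \eqref{eq:second}, at most $4$ in the second. By Lemma~\ref{lem:moments} and the triangle inequality, each of the $n+1$ terms defining $M$ has $L^p$ norm at most $4mp^{(m-1)/2}$. Take $p=2m\lceil\log n\rceil$, so that $m\le p\le4m\log n$ and $(n+1)^{1/p}\le e$. Bounding the maximum of the $p$-th powers by their sum,
\[
Z^{1/m}\le\|M\|_{L^p}\le(n+1)^{1/p}\cdot4mp^{(m-1)/2}\le4em(4m\log n)^{(m-1)/2}=\Lambda^{1/m}.
\]
This proves Theorem~\ref{thm:neuron}, and with it Theorem~\ref{thm:main}. \qed

\section{Uniform memorization}\label{sec:uniform}

The introduction of \cite{BELM} leaves open whether a network of small weight can match the $\log(1/\epsilon)$ dependence of the tangent kernel construction. Because our neuron is bounded, Theorem~\ref{thm:neuron} also yields this, even for the maximal error.

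\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:data} and $n\gamma^2\ge1$. Let $\|\my\|^2\le n$, $\epsilon\in(0,1)$ and $A=\{i:y_i^2\le n\gamma^2\}$. There is $f\in\cF_k$ with $\max_{i\in A}|f(x_i)-y_i|\le\epsilon$, where
\[
k=\big\lceil8\Lambda^2n\gamma^2\log(4n)\big\rceil\cdot\big\lceil\log_2(1/\epsilon)\big\rceil,\qquad
\WW(f)\le2\Lambda\sqrt{2n\gamma^2d}.
\]
\end{theorem}

\begin{proof}
Let $\rho=\gamma\sqrt n\ge1$, and call $\mr\in\R^n$ \emph{admissible} if $\|\mr\|_\infty\le\rho$ and $\|\mr\|^2\le n$. For such $\mr$, take $h$ from Theorem~\ref{thm:neuron} with $\mz=\mr/\rho$, and let $F$ be the average of $k_0=\lceil8\Lambda^2\rho^2\log(4n)\rceil$ independent copies of $\rho h$. The summands lie in $[-\rho\Lambda,\rho\Lambda]$ on the data, so Hoeffding's inequality \cite{Hoeffding} gives
\[
\P\big(|F(x_j)-r_j|>\tfrac12\big)\le2\exp\Big(-\frac{k_0}{8\rho^2\Lambda^2}\Big)\le\frac1{2n}.
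\]
Hence some network in $\cF_{k_0}$, of weight at most $\rho\Lambda\sqrt{2d}$, is within $\frac12$ of $\mr$ at every data point.

Start from the admissible vector $\mr_0=\my_A$. Given $\mr_s$, choose such a network $f_s$ and put $\mr_{s+1}=2(\mr_s-\mf_s)$. Then $\|\mr_{s+1}\|_\infty\le1$, so $\mr_{s+1}$ is again admissible. For $T=\lceil\log_2(1/\epsilon)\rceil$, the network $f=\sum_{s=0}^{T-1}2^{-s}f_s$ satisfies $\my_A-\mf=2^{-T}\mr_T$ and $\WW(f)\le2\rho\Lambda\sqrt{2d}$.
\end{proof}

Finally, return to the setting of Theorem~\ref{thm:informal}, with labels scaled into $[-1,1]$ and now allowing $n<d$. Replace $\gamma$ by $\max(\gamma,n^{-1/2})$, and work in the span of the data, whose dimension is at most $\min(n,d)$. Then $m=O(1)$ and $A=[n]$. Theorem~\ref{thm:uniform} fits \emph{every} label to within $\epsilon$, using $\widetilde O\big((1+n/d)\log(2/\epsilon)\big)$ neurons of total weight $\widetilde O(\sqrt n)$. This count is $\widetilde O(\lceil n/(d\epsilon)\rceil)$ even when $n<d$, because $\log(1/\epsilon)\le\log d+n/(d\epsilon)$.

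\begin{thebibliography}{10}

\bibitem{Barron}
A.~R. Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

\bibitem{BN}
G.~Bresler and D.~Nagaraj.
A corrective view of neural networks: representation, memorization and learning.
In \emph{COLT}, 2020. arXiv:2002.00274.

\bibitem{BELM}
S.~Bubeck, R.~Eldan, Y.~T. Lee and D.~Mikulincer.
Network size and weights size for memorization with two-layers neural networks.
arXiv:2006.02855, 2020. Conference version in \emph{NeurIPS} 2020; our references follow the arXiv numbering.

\bibitem{BLN}
S.~Bubeck, Y.~Li and D.~Nagaraj.
A law of robustness for two-layers neural networks.
In \emph{COLT}, 2021. arXiv:2009.14444.

\bibitem{Daniely}
A.~Daniely.
Neural networks learning and memorization with (almost) no over-parameterization.
In \emph{NeurIPS}, 2020. arXiv:1911.09873.

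\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem{KK}
P.~Kar and H.~Karnick.
Random feature maps for dot product kernels.
In \emph{AISTATS}, 2012.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Welch}
L.~R. Welch.
Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Trans. Inform. Theory}, 20(3):397--399, 1974.

\end{thebibliography}
\end{document}
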